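\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PI}{\textsc{Pattern Identification}}
\newcommand{\SC}{\textsc{Set Cover}}
\newcommand{\MC}{\textsc{Multicolored Clique}}
\newcommand{\Yes}{\textsc{Yes}}
\newcommand{\No}{\textsc{No}}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}}
\newcommand{\Wone}{\ensuremath{\mathsf{W[1]}}}
\newcommand{\Wtwo}{\ensuremath{\mathsf{W[2]}}}
\newcommand{\gr}{\mathfrak{G}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Out}{Out}
\newcommand{\problem}[3]{\begin{quote}\noindent #1:\\
\begin{tabular}{rp{0.68\textwidth}}
\textit{Instance:} & #2\\ \textit{Question:} & #3
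\end{tabular}\end{quote}}

\title{Separating Sets of Strings is W[1]-Hard to Approximate within
$|B|^{1-\varepsilon}\ln|G|$, under Randomized Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \PI{} one seeks at most $k$ wildcard patterns that together match every string of a set $G$ and no string of a set $B$. Lancia, Mathieson and Moscato proved this \Wtwo-hard with parameter $k$, for binary strings and $|B|=1$. That case is \SC{}, so no hardness result for it can pass the greedy ratio $1+\ln|G|$. We show that with parameter $k+|B|$ the binary problem is \Wone-hard, under randomized reductions, to approximate within $|B|^{1-\varepsilon}\ln|G|$ for every fixed $\varepsilon>0$. A polynomial-time algorithm with ratio $|B|(1+\ln|G|)$ shows that this is optimal up to the $\varepsilon$. Over unbounded alphabets we obtain the same kind of hardness for every ratio $k^{O(1)}\ln|G|$, and for the ratio $|G|^{1-\varepsilon}$ if $|B|$ is the only parameter.
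\end{abstract}

\section{Introduction}

A short list of patterns that accepts one collection of strings and rejects another is a simple explanation of how the two differ. Lancia, Mathieson and Moscato~\cite{LMM} began the multivariate analysis of the search for such a list. Their main theorem says that a shortest list is hard to find, even when it is short and a single string is to be rejected. This leaves two questions:
\begin{enumerate}
\item how close to the shortest list can a fixed-parameter algorithm come, and
\item how does the answer depend on the number of strings to be rejected?
\end{enumerate}
We give nearly matching upper and lower bounds for small alphabets, and show that large alphabets are much worse.

\subsection{The Central Problem}

A pattern is a string in which some symbols have been replaced by the wildcard $\ast$. It matches the strings obtained by filling in the wildcards. We are given a set $G$ of good strings and a set $B$ of bad strings over an alphabet $\Sigma$. In \PI{} we must match all of $G$ with at most $k$ patterns, none of which matches anything in $B$. An algorithm has ratio $\rho$ if it finds such a set of at most $\rho k$ patterns whenever $k$ suffice. Throughout, $N$ denotes the length of the input.

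\subsection{Separating from a Few Bad Strings}

In one application proposed in~\cite{LMM}, the sets $G$ and $B$ hold the genotypes of healthy and diseased individuals. In the other, $G$ holds the parents in a genetic algorithm and $B$ is a list of individuals to avoid. In either setting $B$ may be small while the strings are long, so it is natural to take $|B|$ as a parameter along with $k$.

When $|B|=1$, a pattern needs only one symbol other than $\ast$, and the problem is \SC{} with universe $G$. For any constant $|B|$ there are still only polynomially many patterns worth considering, and the greedy algorithm has ratio $1+\ln|G|$. Its running time, however, is $N^{|B|+O(1)}$. The issue is whether a fixed-parameter algorithm can keep this ratio.

\subsection{Our Contribution}

We show that it cannot, unless every problem in \Wone{} has a randomized fixed-parameter algorithm. Theorem~3.1 of~\cite{LMM} gives hardness of exact solution for the parameter $k+|\Sigma|+|B|$. For the same parameter, and still for binary strings, we prove hardness of approximation within $|B|^{1-\varepsilon}\ln N$. The ratio $|B|(1+\ln|G|)$ is achievable, so neither the exponent of $|B|$ nor the order of the logarithm can be raised. Table~\ref{tab:results} lists this result together with those for unbounded alphabets.

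\begin{table}[ht]
\centering
\begin{tabular}{@{}llllr@{}}\toprule
Parameter & Alphabet & Hard ratio & Achievable ratio & Results\\\midrule
$k+|B|$ & binary & $|B|^{1-\varepsilon}\ln N$ & $|B|(1+\ln|G|)$ & \ref{thm:main}, \ref{thm:tree}\\
$k+|\Sigma|+|B|$ & any & $|B|^{1-\varepsilon}\ln N$ & $2|B|(1+\ln|G|)$ & \ref{thm:main}, \ref{cor:tree}\\
$k+|B|$ & unbounded & $\psi(|B|)\,k^{C}\ln N$ & $k^{(|B|+1)/c}\ln|G|+1$ & \ref{thm:main}, \ref{thm:sample}\\
$|B|$ & unbounded & $|G|^{1-\varepsilon}$ & $|G|$ (trivial) & \ref{thm:main}\\\bottomrule
\end{tabular}
\caption{Here $\varepsilon>0$ and $C,c\ge1$ are arbitrary constants and $\psi$ is any computable function. ``Hard'' means \Wone-hard under randomized fpt-reductions. The algorithm in the third row is randomized.}
\label{tab:results}
\end{table}

The assumption behind these bounds is stronger than the assumption $\FPT\ne\Wtwo$ of~\cite{LMM}. Two further results need no randomness. If $\FPT\ne\Wone$, the ratios in the first three rows of the ``hard'' column are out of reach for deterministic algorithms running in time $2^{(k+|B|)^{O(1)}}N^{O(1)}$ (Corollary~\ref{cor:det}). Also, with parameter $|B|$ it is \Wone-hard to distinguish two patterns from any larger constant number (Theorem~\ref{thm:two}).

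\subsection{Related Work}

For binary strings, \PI{} asks for a $k$-term DNF formula consistent with a labeled sample. Pitt and Valiant~\cite{PV} proved this $\mathsf{NP}$-hard for each $k\ge2$. Alekhnovich \emph{et al.}~\cite{ABFKP} obtained polynomial gaps for growing $k$, and Khot and Saket~\cite{KS} proved that two-term formulas are hard to learn with any constant number of terms. In these reductions $|B|$ grows polynomially with the input, so they give no information about the parameter $|B|$.

The closest earlier results concern parameterized \SC{}, and hence the case $|B|=1$. Chen and Lin~\cite{CL} proved that every constant ratio is \Wone-hard, and Lin, Ren, Sun and Wang~\cite{LRSW} proved that it is \Wtwo-hard. Karthik, Laekhanukit and Manurangsi~\cite{KLM} and Lin~\cite{Lin19} reached small powers of the logarithm, with exponent depending on $k$. Recently Guruswami and Ren~\cite{GR} and Lin and Zheng~\cite{LZ} reached near-logarithmic ratios. To our knowledge these were also the best bounds for \PI{} with parameter $k+|B|$. All of them necessarily stay below $1+\ln|G|$.

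Our proof multiplies two gaps. The first is a \SC{} gap. Like Guruswami and Ren, we use perfect hashing to compress the vertices touched by a small collection of sets. We need a universe that is singly exponential in the size of this collection, since a loss growing with $N$, however slowly, would swallow the factor $|B|^{1-\varepsilon}$. We therefore prove the form that we use. The graph lemma involved is in the spirit of the universal graphs of H\"aggkvist and Hell~\cite{HH}.

The second gap limits how much a single pattern can match. It is a statement about intersections of sets, as in Lin's work on bicliques~\cite{Lin18}. We derive it from the ``Baby PIH'' of Guruswami, Ren and Sandeep~\cite{GRS}, through the average version due to Liu, Chen, Li, Lin and Zheng~\cite{LCLLZ}. Despite their names, both are theorems.

\section{Preliminaries and Definitions}

We write $[m]=\{1,\dots,m\}$, and $\log$ is to base two. For the basic notions of parameterized complexity see~\cite{Cygan}.

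\begin{definition}[Separation~\cite{LMM}]
A pattern $p\in(\Sigma\cup\{\ast\})^n$ is \emph{compatible} with $g\in\Sigma^n$, written $p\to g$, if $p[i]\in\{g[i],\ast\}$ at every position $i$. A set $P$ of patterns \emph{separates} $(G,B)$ if each string of $G$, and no string of $B$, is compatible with some member of $P$. The least size of such a set is denoted by $\opt$.
\end{definition}

We assume that $|\Sigma|\ge2$ and that $G$ and $B$ are nonempty. Hardness of approximation within $\rho$ means hardness of the following promise problem, which any algorithm with ratio $\rho$ decides.

\problem{$\rho$-\textsc{Gap} \PI}{Disjoint sets $G,B\subseteq\Sigma^n$ and a positive integer $k$.}{Is $\opt\le k$ (\Yes) or $\opt>\rho k$ (\No)?}

Our reductions start from a standard \Wone-complete problem, with parameter $\kappa$.

\problem{\MC}{A graph $\gr$ on $\nu$ vertices, partitioned into independent sets $V_1,\dots,V_\kappa$, where $\kappa\ge3$.}{Does $\gr$ contain a clique on $\kappa$ vertices?}

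By adding isolated vertices we may assume that $\nu$ exceeds any prescribed computable function of $\kappa$. We refer to this by saying that \emph{$\nu$ is large}, and use it to absorb functions of $\kappa$ into $\nu^{O(1)}$. Our randomized fpt-reductions have one-sided error. They always map \Yes{} instances to \Yes{} instances, and they map \No{} instances to \No{} instances with probability at least $9/10$.

A \emph{CSP} consists of variables with finite domains and constraints, each given by a tuple of distinct variables and a list of allowed tuples of values. In a 2-CSP each constraint has two variables. A 2-CSP is \emph{$r$-list satisfiable} if each variable $x$ can be given a set $L(x)$ of at most $r$ values so that every constraint, say on $(x,x')$, allows some pair in $L(x)\times L(x')$.

We use the following known results.

\begin{theorem}[{\cite[Theorem 14]{GRS}}, applied to the usual 2-CSP for cliques]\label{thm:baby}
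For every fixed $r\ge2$, an instance of \MC{} with $\nu$ large can be transformed in time $\nu^{O(1)}$ into a 2-CSP whose numbers of variables and constraints are computable functions of $\kappa$. If $\gr$ has a $\kappa$-clique, the 2-CSP is satisfiable. Otherwise it is not $r$-list satisfiable. The exponent depends only on $r$.
\end{theorem}

\begin{itemize}
\item \emph{Perfect hashing}~\cite{NSS}. For $m\le n$ one can list, in time $2^{O(m)}n\log n$, a family of $2^{O(m)}\log n$ maps $[n]\to[m]$ such that every set of at most $m$ elements is mapped injectively by one of them.
\item \emph{Almost independent bits}~\cite{AGHP}. For $l\le n$ and $\eta>0$ one can list, in time polynomial in $n$ and $1/\eta$, a multiset of $n$-bit strings in which any $l$ positions take any prescribed values with frequency at most $2^{-l}+\eta$.
\item \emph{Chernoff bound}~\cite{MU}. A sum of independent $0$-$1$ variables with mean at most $\Lambda$ reaches $6\Lambda$ with probability at most $2^{-6\Lambda}$.
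\item \emph{Greedy covering}~\cite{Johnson}. \SC{} with universe $U$ can be approximated within $1+\ln|U|$ in polynomial time.
\end{itemize}

\begin{definition}[Cell System]
A \emph{cell system} consists of a nonempty finite set $X$ and lists $\mathcal O_1,\dots,\mathcal O_M$ of subsets of $X$. A \emph{cell} is an intersection $O_1\cap\dots\cap O_M$ with $O_e\in\mathcal O_e$ for every $e$.
\end{definition}

\section{Hard Cases of Approximate Pattern Identification}

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$, an integer $C\ge1$ and a computable function $\psi$. Under randomized fpt-reductions, \PI{} is \Wone-hard to approximate
\begin{enumerate}
\item within $|B|^{1-\varepsilon}\ln N$ with parameter $k+|B|$, even if $|\Sigma|=2$;
\item within $\psi(|B|)\,k^C\ln N$ with parameter $k+|B|$, if $\Sigma$ is unbounded;
\item within $|G|^{1-\varepsilon}$ with parameter $|B|$, if $\Sigma$ and $k$ are unbounded.
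\end{enumerate}
\end{theorem}

As $N\ge|G|$, the first two parts also hold with $\ln|G|$ in place of $\ln N$. From one instance of \MC{} we build a \SC{} instance (Section~\ref{sec:cover}) and a cell system (Section~\ref{sec:cells}). We then write their product on many disjoint blocks of positions, called pages (Section~\ref{sec:product}). If there is a clique, one set of patterns serves all pages at once. If not, each page needs a logarithmic number of patterns, and a pattern serving several pages is of little use on any of them.

\subsection{The Logarithmic Factor}\label{sec:cover}

Call a graph \emph{$D$-sparse} if every set of $s$ vertices spans at most $Ds$ edges. There are $2^{\Theta(m\log m)}$ such graphs on $[m]$. Those without a $\kappa$-clique can be covered by far fewer graphs without a $\kappa$-clique.

\begin{lemma}\label{lem:family}
For every integer $D\ge1$ there is a computable $C_D$ with the following property. Given $m$ and $\kappa\ge3$, one can list in time $2^{C_Dm}$ a family $\mathcal F$ of $K_\kappa$-free graphs on $[m]$ such that every $D$-sparse $K_\kappa$-free graph on $[m]$ is a subgraph of a member of $\mathcal F$.
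\end{lemma}

\begin{proof}
Let $H$ be $D$-sparse and $K_\kappa$-free. We describe a $K_\kappa$-free supergraph $H^+$ by $O_D(m)$ bits, from which it can be computed in polynomial time. The lemma then follows by decoding all descriptions of this length and keeping the $K_\kappa$-free graphs.

Put $d=4D$ and peel $H$ in rounds, as in~\cite{BE}. Each round removes all vertices of current degree at most $d$, which is at least half of those remaining. Let $\lambda(v)$ be the round that removes $v$, so that $\sum_v\lambda(v)\le2m$. Let $\Out(v)$ be the set of neighbors $w$ of $v$ with $\lambda(w)\ge\lambda(v)$. Then $|\Out(v)|\le d$, and the set
\[
W(v)=\Out(v)\cup\bigcup_{w\in\Out(v)}\Out(w)
\]
has at most $d+d^2$ elements.

Give each vertex an independent random infinite binary string, its \emph{name}. Let $a(v)$ be the least length at which the names of the vertices in $W(v)$ have distinct prefixes. For one pair of names this length has mean $2$, so the mean of $a(v)$ is at most $(d+d^2)^2$. Fix names for which $\sum_va(v)\le(d+d^2)^2m$. Put
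\[
a'(w)=\max\{a(v)\mid w\in\Out(v)\},
\]
with value $0$ if there is no such $v$. Then $\sum_wa'(w)\le d\sum_va(v)$.

The \emph{$l$-profile} of $w$ consists of the $l$-bit prefix of its name and the set of $l$-bit prefixes of the names in $\Out(w)$. It takes $O_D(l+1)$ bits and determines all shorter profiles of $w$. For each $v$, the description records $\lambda(v)$, $a(v)$ and $a'(v)$ in unary, the $a'(v)$-profile of $v$, and the $a(v)$-profiles of the vertices in $\Out(v)$. Its total length is $O_D(m)$.

Call an ordered pair $(v,w)$ \emph{admissible} if
\begin{enumerate}
\item[(i)] $a'(w)\ge a(v)$, and $w$ has the same $a(v)$-profile as some vertex in $\Out(v)$; and
\item[(ii)] the name of $w$ agrees with some name in $\Out(v)$ on the first $\min\{a'(v),a'(w)\}$ bits.
\end{enumerate}
Both conditions can be read from the description. Two distinct vertices are adjacent in $H^+$ if each ordering $(v,w)$ of them with $\lambda(v)\le\lambda(w)$ is admissible. Every pair with $w\in\Out(v)$ is admissible, so $H\subseteq H^+$.

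Suppose that $Q$ is a $\kappa$-clique in $H^+$. Choose $v\in Q$ with $\lambda(v)$ least, and put $l=a(v)$. By~(i), each $w\in Q\setminus\{v\}$ satisfies $a'(w)\ge l$ and has the same $l$-profile as some $\hat w\in\Out(v)$. Take distinct $w,y\in Q\setminus\{v\}$ with $\lambda(w)\le\lambda(y)$. By~(ii) for $(w,y)$, the $l$-bit prefix of the name of $y$ occurs in $\Out(w)$. Comparing profiles, the $l$-bit prefix of the name of $\hat y$ occurs in $\Out(\hat w)$. But $\hat y$ and $\Out(\hat w)$ lie in $W(v)$, where these prefixes are distinct. Hence $\hat y\in\Out(\hat w)$, and in particular $\hat y\ne\hat w$. So $v$ and the vertices $\hat w$ form a $\kappa$-clique in $H$, a contradiction.
\end{proof}

From now on let $k_1=\binom\kappa2$.

\begin{lemma}\label{lem:cover}
There is a computable function $F=F(\kappa)$ and a randomized algorithm that, for $\nu$ large, constructs in time $\nu^{O(1)}$ a family $\mathcal S$ of subsets of a set $U$ and an integer $h$ with $(\log\nu)/F\le h\le\log\nu$, such that:
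\begin{enumerate}
\item if $\gr$ has a $\kappa$-clique, then $k_1$ sets of $\mathcal S$ cover $U$;
\item otherwise, with probability at least $1-2/\nu$, no $h$ or fewer sets of $\mathcal S$ cover $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first make the graph locally sparse. Color its edges independently and uniformly with $q=\lfloor\nu^{1/k_1}\rfloor$ colors. For $z=(z_{ij})_{i<j}\in[q]^{k_1}$, let $\gr_z$ be the spanning subgraph that keeps, between $V_i$ and $V_j$, the edges of color $z_{ij}$. Let $\gr'$ be the disjoint union of these at most $\nu$ graphs. It has a $\kappa$-clique if and only if $\gr$ does. Put $D=6k_1$.

\begin{claim}\label{cl:sparse}
With probability at least $1-2/\nu$, every subgraph of $\gr'$ on at most $2\log\nu$ vertices is $D$-sparse.
\end{claim}

It is enough to consider each $\gr_z$ separately. For $s\le2\log\nu$ and $\nu$ large we have $s^2/q\le\nu^{-1/(2k_1)}$. The probability that some $\gr_z$ has $s$ vertices spanning at least $Ds$ edges is therefore at most
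\[
\nu\cdot\nu^s\cdot(s^2/q)^{Ds}\le\nu^{1-2s}.
\]
Summing over $s\ge1$ proves the claim.

Let $m=2h$. Take a perfect hash family $\Phi$ of maps $V(\gr')\to[m]$ and the family $\mathcal F$ of Lemma~\ref{lem:family}. Both can be listed in time $2^{C'h}\nu^{O(1)}$ for a computable integer $C'=C'(\kappa)\ge1$. We choose $h=\lfloor(\log\nu)/C'\rfloor$ and $F=2C'$. Let $U=\Phi\times\mathcal F$, and for each edge $vw$ of $\gr'$ let $\mathcal S$ contain
\[
S_{vw}=\{(\varphi,H')\in U\mid \varphi(v)\text{ and }\varphi(w)\text{ are equal or nonadjacent in }H'\}.
\]

If the sets of the $k_1$ edges of a $\kappa$-clique all missed $(\varphi,H')$, then $\varphi$ would map the clique onto a $\kappa$-clique of $H'$. There is none, so these sets cover $U$.

Now suppose that $\gr$ has no $\kappa$-clique and that the event of Claim~\ref{cl:sparse} holds. Take at most $h$ edges of $\gr'$. Some $\varphi\in\Phi$ is injective on their endpoints. Their images form a $D$-sparse $K_\kappa$-free graph on $[m]$, which lies in some $H'\in\mathcal F$. None of the corresponding sets contains $(\varphi,H')$.
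\end{proof}

\subsection{Making Cells Small}\label{sec:cells}

The next lemma is a form of the average Baby PIH of Liu \emph{et al.}~\cite{LCLLZ}. We include the derivation from Theorem~\ref{thm:baby} for completeness. In this subsection the hidden constants depend only on $r$.

\begin{lemma}\label{lem:average}
Fix an integer $r\ge1$. For $\nu$ large one can construct in time $\nu^{O(1)}$ a CSP with $K$ variables and $M$ constraints, where $K$ and $M$ are computable functions of $\kappa$, such that:
\begin{enumerate}
\item if $\gr$ has a $\kappa$-clique, then the CSP is satisfiable;
\item otherwise, whenever one allowed tuple is chosen from each constraint, the chosen tuples contain at least $rK$ distinct variable--value pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:baby} with list size $4r$, obtaining variables $x_1,\dots,x_s$ over a common domain $A$. Put $\ell=s(2rs)^2$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge\ell$ and $|\mathbb F|^s\ge|A|$, so that $|\mathbb F|^s\le(2\ell)^s|A|$. Identify the values in $A$ with distinct polynomials over $\mathbb F$ of degree less than $s$, and fix distinct $\alpha_1,\dots,\alpha_\ell\in\mathbb F$.

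The new CSP has $\ell/s$ copies of each $x_i$, and variables $y_1,\dots,y_\ell$ with domain $\mathbb F^s$. Thus $K=2\ell$. For each old constraint, say on $(x_i,x_{i'})$, and each $j\in[\ell]$, there is a constraint on $y_j$ and all copies of $x_i$ and $x_{i'}$. It allows the tuples in which
\begin{itemize}
\item all copies of $x_i$ have one value $a$, all copies of $x_{i'}$ have one value $a'$, and the old constraint allows $(a,a')$; and
\item the value $y$ of $y_j$ satisfies $y[i]=a(\alpha_j)$ and $y[i']=a'(\alpha_j)$.
\end{itemize}
A satisfying assignment of the 2-CSP extends to the new CSP by evaluating its values at each $\alpha_j$.

Suppose that $\gr$ has no $\kappa$-clique, and choose one tuple from each constraint. Let $L_i$ be the set of values these tuples give to the copies of $x_i$, and $Y_j$ the set they give to $y_j$. If $\sum_i|L_i|\ge2rs$, the copies alone contribute at least $2r\ell=rK$ pairs.

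Otherwise there are fewer than $(2rs)^2/2$ pairs of distinct polynomials sharing a set $L_i$, and each pair agrees at fewer than $s$ points. So for at least $\ell/2$ indices $j$, evaluation at $\alpha_j$ is injective on every $L_i$. For such a $j$, the sets
\[
L_i^j=\{a\in L_i\mid a(\alpha_j)=y[i]\text{ for some }y\in Y_j\}
\]
have size at most $|Y_j|$. The tuples chosen for the index $j$ show that these sets list-satisfy the 2-CSP. Hence $|Y_j|>4r$, and $\sum_j|Y_j|\ge2r\ell=rK$.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $r$, $K$ and $M$ be as above. Given an integer $t\ge2$, put $k_0=t^K$ and $\delta=6k_0^{-r}$. For $\nu$ large, a randomized algorithm constructs in time $(\nu k_0)^{O(1)}$ a cell system with $M$ lists and $|X|=k_0^r\Lambda$, where $1\le\Lambda=O(M\log(\nu k_0))$, such that:
\begin{enumerate}
\item if $\gr$ has a $\kappa$-clique, then $k_0$ cells cover $X$;
\item otherwise, with probability at least $31/32$, every cell has at most $\delta|X|$ elements.
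\end{enumerate}
\end{lemma}

\begin{proof}
Take the CSP of Lemma~\ref{lem:average}. A \emph{coloring} gives each variable--value pair a color in $[t]$. The set $X$ consists of $k_0^r\Lambda$ independent uniform colorings, with repetitions treated as distinct elements. For each constraint $e$, each tuple $a$ that it allows, and each $z\in[t]^K$, the list $\mathcal O_e$ has the entry
\[
O_{e,a,z}=\{\chi\in X\mid \chi(y,a[y])=z[y]\text{ for every variable }y\text{ of }e\}.
\]
The total number $E$ of entries does not depend on $X$. We set $\Lambda=\lceil M\log(E+2)\rceil$.

Let $w$ be a satisfying assignment. For each of the $k_0$ vectors $z$, take the cell $\bigcap_eO_{e,w|_e,z}$. A coloring $\chi$ belongs to the cell for which $z[y]=\chi(y,w[y])$ for all $y$. So these cells cover $X$.

Suppose that $\gr$ has no $\kappa$-clique. Fix a pair $(a,z)$ for each $e$. Membership in the resulting cell prescribes the colors of at least $rK$ distinct pairs, so it has probability at most $t^{-rK}=k_0^{-r}$. The mean size of the cell is thus at most $\Lambda$, and its size reaches $6\Lambda=\delta|X|$ with probability at most $2^{-6\Lambda}$. There are at most $E^M\le2^\Lambda$ choices, and $2^{-5\Lambda}\le1/32$.
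\end{proof}

\subsection{Multiplying the Gaps}\label{sec:product}

Given a cell system, a family $\mathcal S$ of subsets of $U$ and an integer $R\ge1$, we construct sets of binary strings as follows.
\begin{enumerate}
\item The positions are the triples $(j,O,S)$, where $j\in[R]$, $O$ is an entry of one of the lists and $S\in\mathcal S$. Different entries give different positions, even if they are equal as sets. The positions with first component $j$ form \emph{page $j$}.
\item For $j\in[R]$, $x\in X$ and $u\in U$, the set $G$ contains the string $g_{j,x,u}$. It has $0$ at the positions $(j,O,S)$ with $(x,u)\notin O\times S$, and $1$ everywhere else.
\item For $j\in[R]$ and $e\in[M]$, the set $B$ contains the string $b_{j,e}$. It has $0$ at the positions $(j,O,S)$ with $O$ an entry of $\mathcal O_e$, and $1$ everywhere else.
\item For $j\in[R]$, the set $B$ also contains the string $b_j$. It has $0$ on all of page $j$, and $1$ everywhere else.
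\end{enumerate}
Thus $|G|\le R|X||U|$ and $|B|\le R(M+1)$. Call a pattern \emph{shared} if it uses only the symbols $1$ and $\ast$. Call it \emph{local to page $j$} if it contains a $0$ and all its $0$s lie on page $j$.

\begin{lemma}\label{lem:product}
The construction has the following properties.
\begin{enumerate}
\item If $k_0$ cells cover $X$ and $k'$ sets cover $U$, then at most $k_0k'$ shared patterns separate $(G,B)$.
\item Let $p$ be a shared pattern compatible with no string of $B$, and let $j\in[R]$. Then some cell contains every $x$ such that $p\to g_{j,x,u}$ for some $u$.
\item Suppose that every cell has at most $\delta|X|$ elements and that no $h$ or fewer sets cover $U$. If a separating set has $T_0$ shared patterns and $T_j$ patterns local to page $j$, then
\[
\delta T_0+T_j>h.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, take a cell $O_1\cap\dots\cap O_M$ from the cover of $X$ and a set $S$ from the cover of $U$. Form the pattern with $1$ at $(j,O_e,S)$ for all $j$ and $e$, and $\ast$ elsewhere. It is compatible with $g_{j,x,u}$ whenever $x$ is in the cell and $u\in S$. Every bad string has a $0$ at one of these positions. So the patterns formed in this way separate $(G,B)$.

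For the second part, $p$ is incompatible with $b_{j,e}$, so it has a $1$ at some position $(j,O_e,S_e)$ with $O_e$ an entry of $\mathcal O_e$. If $p\to g_{j,x,u}$, then $x\in O_1\cap\dots\cap O_M$.

For the third part, associate with each shared pattern the cell given by the second part. By averaging, some $x\in X$ lies in at most $\delta T_0$ of these $T_0$ cells. Let $P'$ consist of the patterns in the separating set that are compatible with $g_{j,x,u}$ for some $u$. These strings have no $0$ outside page $j$, so each $p\in P'$ is shared or local to page $j$. Hence $|P'|\le\delta T_0+T_j$.

Each $p\in P'$ is incompatible with $b_j$ and has no $0$ outside page $j$. It therefore has a $1$ at some position $(j,O,S_p)$, and $p\to g_{j,x,u}$ implies $u\in S_p$. So the sets $S_p$ cover $U$, and $|P'|>h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each part we use the construction above, possibly replacing the $0$s of the good strings by new symbols. This replacement does not affect compatibility with shared patterns. So if $\gr$ has a $\kappa$-clique, Lemma~\ref{lem:product}(1) gives $\opt\le k$ for the value of $k$ chosen below.

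In particular, if the constructed sets $G$ and $B$ intersect, then $\gr$ has no $\kappa$-clique. In that case we output a fixed \No{} instance instead: $G$ consists of the $n_0$ unit vectors, $B=\{0^{n_0}\}$ and $k=1$, for a sufficiently large constant $n_0$. It has $\opt=n_0$.

It remains to choose the parameters and bound $\opt$ from below. For this we suppose that $\gr$ has no $\kappa$-clique and that the events in Lemmas~\ref{lem:cover}(2) and~\ref{lem:cells}(2) hold. They do so with probability at least $31/32-2/\nu\ge9/10$.

In Parts 1 and 2 we set $k=k_0k_1$. As long as $k_0^r\le\nu$, the instances built there have length $N\le\nu^\gamma$, for an integer $\gamma$ depending only on $r$. Therefore
\begin{equation}\label{eq:size}
\ln N\le\gamma Fh.
\end{equation}
In both parts $t$ is a computable function of $\kappa$. So $k_0^r\le\nu$ does hold for $\nu$ large, and $k+|B|$ is bounded by a computable function of $\kappa$.

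\medskip\noindent\emph{Part 1.} Fix an integer $r\ge2/\varepsilon$ and choose
\[
t\ge12\gamma Fk_1(M+1),\qquad R=\lfloor k_0^r/6\rfloor.
\]
Then $R\delta\le1$. Summing Lemma~\ref{lem:product}(3) over the pages, every separating set $P$ satisfies
\[
|P|\ge T_0+\sum_{j=1}^RT_j\ge\sum_{j=1}^R(\delta T_0+T_j)>Rh.
\]
On the other hand $R^\varepsilon\ge(k_0^r/12)^\varepsilon\ge k_0^2/12$. Using~\eqref{eq:size} and $k_0\ge t$,
\[
k\,|B|^{1-\varepsilon}\ln N\le k_0k_1\cdot R^{1-\varepsilon}(M+1)\cdot\gamma Fh
\le\frac{12\gamma Fk_1(M+1)}{k_0}\,Rh\le Rh<\opt.
\]

\medskip\noindent\emph{Part 2.} We may assume that $\psi$ is nondecreasing, with positive integer values. Choose
\[
r=C+2,\qquad t\ge6\gamma F\psi(M+1)k_1^{C+1},\qquad R=1.
\]
Introduce $\lfloor h/\delta\rfloor+1$ new symbols. Replace each good string by one copy for each new symbol $\sigma$, in which every $0$ is changed to $\sigma$. The bad strings are unchanged.

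Suppose that a separating set has at most $h/\delta$ patterns. We may assume that each is compatible with a good string, and so contains at most one of the new symbols. Some new symbol $\sigma$ then appears in no pattern. The copies made with $\sigma$ must all be matched by shared patterns, so the shared patterns alone separate the original binary instance. Lemma~\ref{lem:product}(3) gives $\delta T_0>h$, a contradiction. Hence
\[
\opt>\frac h\delta=\frac{k_0^{C+2}h}{6}\ge\psi(M+1)(k_0k_1)^{C+1}\gamma Fh\ge k\cdot\psi(|B|)\,k^C\ln N.
\]

\medskip\noindent\emph{Part 3.} Here Lemma~\ref{lem:cover} is not needed. Let $U$ have one element, and take $\mathcal S=\{U\}$, $R=1$ and $k=k_0$. Fix an integer $r\ge3/\varepsilon$ and let $t=\lceil\nu^{1/K}\rceil$. Then $\nu\le k_0\le2^K\nu$, so the construction takes time $\nu^{O(1)}$, and $|B|\le M+1$. In the good string of each $x\in X$, change every $0$ to a new symbol used for that $x$ only.

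A pattern that is not shared is now compatible with the string of at most one $x$. By Lemma~\ref{lem:product}(2), a shared pattern in a separating set is compatible with the strings of at most $\delta|X|$ elements $x$. As $\delta|X|\ge1$, we get $\opt\ge1/\delta=k_0^r/6$. For $\nu$ large we have $\Lambda\le k_0$ and $k_0>6$. Hence $|G|\le k_0^{r+1}$ and
\[
k\,|G|^{1-\varepsilon}\le k_0^{r+2-\varepsilon(r+1)}\le k_0^{r-1}<\opt.\qedhere
\]
\end{proof}

Randomness can be avoided if the algorithm to be ruled out depends moderately on the parameter.

\begin{corollary}\label{cor:det}
Unless $\FPT=\Wone$, no deterministic algorithm running in time $2^{(k+|B|)^{O(1)}}N^{O(1)}$ decides the gap problem in Part 1 or Part 2 of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:cover}, omit the coloring, put $\gr'=\gr$, and let $\mathcal F$ consist of all $K_\kappa$-free graphs on $[2h]$ with at most $h$ edges. These can be listed in time $2^{O(h\log h)}$. Both conclusions of the lemma then hold with certainty, with $F=O(\log\log\nu)$.

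In Lemma~\ref{lem:cells}, let $t$ be a power of two and write each color in $\log t$ bits. Take $X$ from the almost independent construction with $l=rK\log t$ and $\eta=k_0^{-r}$, adding unused bits if there are fewer than $l$. This takes time $(\nu k_0)^{O(1)}$. The first conclusion is unaffected. If $\gr$ has no $\kappa$-clique, every cell has at most $2k_0^{-r}|X|\le\delta|X|$ elements.

Parts 1 and 2 of the proof above do not use the exact size of $X$. Repeat them with $t$ the least power of two that meets the stated bound. Now $k_0^r$, $k$ and $|B|$ are at most $(\log\log\nu)^{f(\kappa)}$ for a computable $f$. For $\nu$ large we again have $k_0^r\le\nu$, and also $2^{(k+|B|)^{O(1)}}\le\nu$. The supposed algorithm therefore puts \MC{} in \FPT.
\end{proof}

\subsection{Two Patterns}

The theorem of~\cite{LMM} fixes $|B|$ and lets $k$ vary. Pages also allow these roles to be exchanged.

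\begin{theorem}\label{thm:two}
For every fixed $r\ge2$ it is \Wone-hard, with parameter $|B|$ and $|\Sigma|=2$, to distinguish $\opt\le2$ from $\opt>r$.
\end{theorem}

\begin{proof}
Take the 2-CSP of Theorem~\ref{thm:baby}, adding unused values so that its domain $A$ has more than $r$ elements. The positions are the tuples $(j,i,x,a)$ with page $j\in[r+1]$, side $i\in\{1,2\}$, variable $x$ and value $a\in A$. Write $[j;x,L;x',L']$ for the string with $0$ at $(j,1,x,a)$ for $a\in L$ and at $(j,2,x',a')$ for $a'\in L'$, and $1$ elsewhere.

The bad strings are $[j;x,A;x',A]$ for all $j,x,x'$. The good strings are those $[j;x,L;x',L']$ for which $|L|,|L'|\le r$ and some constraint on $(x,x')$ allows no pair in $L\times L'$. The two sets are disjoint and have polynomial size, and $|B|$ depends only on $\kappa$.

Given a satisfying assignment $w$, let $p_i$ have $1$ at $(j,i,x,w[x])$ for all $j$ and $x$, and $\ast$ elsewhere. Neither $p_1$ nor $p_2$ is compatible with a bad string. For each good string, $w[x]\notin L$ or $w[x']\notin L'$, so $p_1$ or $p_2$ is compatible with it.

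Conversely, suppose that at most $r$ patterns separate $(G,B)$, each compatible with a good string. Each has its $0$s on a single page, so on some page $j$ none has a $0$. Every shared pattern has a side $i$ on which, for every $x$, it has a $1$ at some $(j,i,x,a)$, since otherwise it is compatible with a bad string. For each shared pattern and each $x$, put one such $a$ into $L(x)$. These sets have size at most $r$. If a constraint on $(x,x')$ allowed no pair in $L(x)\times L(x')$, then $[j;x,L(x);x',L(x')]$ would be a good string compatible with no pattern. So the 2-CSP is $r$-list satisfiable.
\end{proof}

\section{Tractable Cases of Approximate Pattern Identification}

For small alphabets we split the strings until each part holds at most one bad string. This is in the spirit of constructions of DNF formulas that exclude a few given points; see~\cite{MTZ} for that problem.

\begin{theorem}\label{thm:tree}
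A separating set of at most
\[
|B|(1+\ln|G|)\opt+(|\Sigma|-2)(|B|-1)
\]
patterns can be found in polynomial time. In particular, binary \PI{} can be approximated within $|B|(1+\ln|G|)$.
\end{theorem}

\begin{proof}
For a pattern $p$, let $G_p$ and $B_p$ be the sets of good and bad strings compatible with it. Grow a tree of patterns from the root $\ast^n$. At a node $p$ with $|B_p|\ge2$, choose a position where two strings of $B_p$ differ. The pattern $p$ has $\ast$ there, and we create one child for each way of filling it in. Every string is compatible with exactly one leaf.

The nodes with $B_p\ne\emptyset$ form a tree with $|B|$ leaves in which each internal node has at least two children. So there are at most $|B|-1$ internal nodes, and at most $(|\Sigma|-2)(|B|-1)$ leaves with $B_p=\emptyset$. We output the latter.

Consider one of the $|B|$ remaining leaves, with $B_p=\{b\}$. For each position $i$ and symbol $\sigma\ne b[i]$, form the set $\{g\in G_p\mid g[i]=\sigma\}$. Each pattern of an optimal solution has some such symbol $\sigma$ at some position $i$, so at most $\opt$ of these sets cover $G_p$. The greedy algorithm finds a cover by at most $(1+\ln|G|)\opt$ nonempty ones. For each of them $p[i]=\ast$, because $p$ is compatible with two strings that differ at $i$. We output $p$ with position $i$ set to $\sigma$. These patterns match all of $G_p$ and no bad string.
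\end{proof}

\begin{corollary}\label{cor:tree}
With parameter $|\Sigma|$, \PI{} can be approximated within $2|B|(1+\ln|G|)$ in fpt-time.
\end{corollary}

\begin{proof}
If $|\Sigma|\le\ln|G|$, apply Theorem~\ref{thm:tree}. Otherwise $|G|<e^{|\Sigma|}$, and we solve the problem exactly by trying all partitions of $G$. For each class it suffices to test the pattern that keeps the symbols on which the class agrees and has $\ast$ elsewhere.
\end{proof}

For large alphabets we use an argument of the dependent random choice type~\cite{FS}.

\begin{theorem}\label{thm:sample}
For every integer $c\ge1$ there is a randomized algorithm that, over any alphabet and given $k\ge\opt$, finds a separating set of at most $k^{1+(|B|+1)/c}\ln|G|+1$ patterns in expected time $N^{c+O(1)}$.
\end{theorem}

\begin{proof}
If $k=1$, output the most specific pattern compatible with all of $G$. If $k>|G|$, output $G$. Otherwise put $s=\lceil c\log N/\log k\rceil$ and $\theta=k^{-1-(|B|+1)/c}$, so that $N^c\le k^s\le N^{c+1}$.

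Let $G'$ be the set of good strings not yet matched. In a trial, draw $s$ strings from $G'$ independently and uniformly. For each $b\in B$, look for a position at which the drawn strings share a symbol different from that of $b$. If all these searches succeed, form the pattern with the chosen symbols at the chosen positions and $\ast$ elsewhere. It is compatible with every drawn string and no bad string.

Some pattern of an optimal solution matches at least a $1/k$ fraction of $G'$, and the searches succeed if it matches all drawn strings. So a trial yields a pattern with probability at least $k^{-s}$. At most $(n|G|)^{|B|}\le N^{|B|}$ patterns can arise. The probability of yielding one that matches less than a $\theta$ fraction of $G'$ is thus at most
\[
N^{|B|}\theta^s\le N^{|B|}\cdot k^{-s}N^{-(|B|+1)}\le k^{-s}/2.
\]
Hence, after at most $2N^{c+1}$ trials in expectation, we find a pattern matching at least a $\theta$ fraction of $G'$. We output it, update $G'$ and repeat. The set $G'$ is empty after at most $\theta^{-1}\ln|G|+1$ rounds.
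\end{proof}

\section{Discussion}

\subsection{The Role of Each Parameter}

Neither $k$ nor $|B|$ can be replaced by a constant in Theorem~\ref{thm:main}(1), once the ratio is to exceed what the following algorithms give. Each pattern of a solution can be generalized to keep just one symbol for each bad string. This leaves at most $N^{|B|}$ candidates, and so gives the ratio $1+\ln|G|$ in polynomial time for constant $|B|$. For constant $k$, the covers in the proof of Theorem~\ref{thm:tree} can be found exactly in time $N^{k+O(1)}$. This gives the ratio $|B|$ for binary strings, without the logarithm.

The alphabet matters as well. By Corollary~\ref{cor:tree}, a ratio $O(|B|\log|G|)$ is available when $|\Sigma|$ is a parameter. By Theorem~\ref{thm:main}(2), for unbounded alphabets no function of $|B|$ can take the place of the factor $|B|$, even when multiplied by a fixed power of $k$. Theorem~\ref{thm:sample} shows that a power of $k$ whose exponent grows with $|B|$ does suffice.

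\subsection{Ties to Set Covering}

\PI{} is a covering problem whose sets, the permitted patterns, are given implicitly. Lemma~\ref{lem:cover} expresses the difficulty of covering well when the sets are known. Lemma~\ref{lem:cells} expresses the difficulty of finding even one large set. The second difficulty is absent when $|B|=1$, which is why the reduction of~\cite{LMM} cannot detect it.

\section{Conclusion and Future Directions}

With parameter $k+|B|$, and unless \Wone{} has randomized fixed-parameter algorithms, the best ratio for binary \PI{} lies between $|B|^{1-\varepsilon}\ln|G|$ and $|B|(1+\ln|G|)$. The following questions remain open.
\begin{itemize}
\item Does Theorem~\ref{thm:main} hold under deterministic reductions, or with \Wtwo{} in place of \Wone?
\item Can the factor $|B|^\varepsilon$ between the two bounds be removed?
\item Over unbounded alphabets, must the exponent of $k$ grow linearly with $|B|$?
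\item For binary instances with $\opt\le2$, how many patterns does an algorithm that is fixed-parameter in $|B|$ need? No constant number is enough if $\FPT\ne\Wone$, while $2|B|$ patterns can be found in polynomial time.
\end{itemize}

\end{document}
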